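\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\dT}{d_{\mathrm{T}}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\title{A Phase Transition at Order $1/2$ in the Query Complexity of Petz-Augustin Means,
with an Application to Fisher Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many queries are needed to approximate the Petz-Augustin mean of order $\alpha\in(0,1)$ of $d$-by-$d$ quantum states to error $\epsilon$ in the Thompson metric.
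A query applies the linear map defined by the normalized $\alpha^{\text{th}}$ powers of the states, and its adjoint.
An iteration of Chu, Tseng, and Li converges at a dimension-free rate for $\alpha>1/2$ and can fail for $\alpha\leq1/2$.
We show that this threshold belongs to the problem itself.
For means within Thompson distance $1$ of the maximally mixed state, we determine the deterministic query complexity up to universal constant factors, for all $\alpha\in(0,1)$, $\epsilon\leq1/16$, and $d\geq(\alpha\epsilon)^{-32}$.
For fixed $\alpha$ and $\epsilon$, it is $\Theta(1)$ when $\alpha>1/2$, $\Theta(\log d/\log\log d)$ when $\alpha=1/2$, and $\Theta(\log d)$ when $\alpha<1/2$.
We also prove that no randomized algorithm has a dimension-free guarantee when $\alpha\leq1/2$.

Under the same restrictions, these bounds hold for the number of demand queries needed to approximate every equilibrium price in a Fisher market whose buyers share a CES parameter $\rho<0$.
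There the transition occurs at $\rho=-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $A_1,\dots,A_n$ belong to the set $\mathcal{D}_d$ of $d$-by-$d$ quantum states, with $\sum_jA_j$ positive definite, and let $w$ be a probability vector with positive entries.
Their Petz-Augustin mean of order $\alpha\in(0,1)$ is \citep{Cheng2022}
\begin{equation}
\label{eq:mean}
Q_\star=\argmin_{Q\in\mathcal{D}_d}F(Q),\qquad
F(Q)\coloneqq\frac{1}{\alpha-1}\sum_{j=1}^nw[j]\log\Tr\left[A_j^\alpha Q^{1-\alpha}\right].
\end{equation}
It depends on the states only through $B_j\coloneqq A_j^\alpha/\Tr[A_j^\alpha]$.
We count evaluations of the two linear maps
\begin{equation}
\label{eq:oracle}
U\mapsto\left(\Tr[B_jU]\right)_{j=1}^n,\qquad y\mapsto S(y)\coloneqq\sum_{j=1}^ny[j]B_j,
\end{equation}
and call one evaluation of each a \emph{query}.
A constant number of queries yields a gradient of $F$, a Hessian-vector product, or a difference of two function values.

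When the states are diagonal, the diagonal $q_\star$ of $Q_\star$ is the classical Augustin mean \citep{Augustin1978}.
It is also the equilibrium price vector of a Fisher market with $d$ goods and $n$ buyers, whose utilities have constant elasticity of substitution (CES) with parameter $\rho=1-1/\alpha$ \citep[Section 7.1]{Chu2025}.

\paragraph{Motivation.}
\citet{Chu2025} analyzed the iteration
\begin{equation}
\label{eq:CTL}
Q_{t+1}=G\left(Q_t^{1-\alpha}\right)^{1/\alpha},\qquad
G(U)\coloneqq\sum_{j=1}^nw[j]\frac{B_j}{\Tr[B_jU]},
\end{equation}
which makes two queries per step.
For $\alpha>1/2$, each step multiplies the Thompson distance from $Q_t^{1-\alpha}$ to $Q_\star^{1-\alpha}$ by at most $|1-1/\alpha|$.
This guarantee controls the relative error in every direction, or in every price.
It is also \emph{dimension-free}: it depends on the instance only through the initial distance.

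The guarantee stops at $\alpha=1/2$, although smaller orders enter the sphere-packing exponent \citep{Cheng2019}.
\citet[Section 5.2.6]{Chu2025} give an instance on which \eqref{eq:CTL} fails to converge for $\alpha\leq1/2$, but that instance says nothing about other algorithms.
In the market setting, they leave open whether their analysis extends to $\rho\leq-1$ and what distinguishes the range $\rho\in(-1,0)$ \citep[Remark 7.1]{Chu2025}.
The problem \eqref{eq:mean} is convex for every $\alpha\in(0,1)$, so one might expect damping or momentum to restore a dimension-free guarantee.
We show that no method based on \eqref{eq:oracle} does so.

\paragraph{Our Contributions.}
Call an instance \emph{well-conditioned} if $Q_\star$ is within Thompson distance $1$ of $I_d/d$.
Let $N(\alpha,d,\epsilon)$ be the number of queries that a deterministic algorithm needs to reach Thompson error $\epsilon$ on all such instances.
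\begin{itemize}
\item In Theorem \ref{thm:main}, we determine $N(\alpha,d,\epsilon)$ up to universal constant factors for $\alpha\in(0,1)$, $\epsilon\leq1/16$, and $d\geq(\alpha\epsilon)^{-32}$.
For fixed $\alpha$ and $\epsilon$, the theorem gives
\[
N(\alpha,d,\epsilon)=
\begin{cases}
\Theta(1),&\alpha\in(1/2,1),\\
\Theta(\log d/\log\log d),&\alpha=1/2,\\
\Theta(\log d),&\alpha\in(0,1/2).
\end{cases}
\]
It also describes the crossover between these regimes.
For $\alpha\in(1/2,1)$ and large $d$, it shows that the number of steps of \eqref{eq:CTL} can be reduced by at most a universal constant factor.
\item In Theorem \ref{thm:random}, we rule out dimension-free guarantees for randomized algorithms when $\alpha\leq1/2$.
This result is qualitative: we do not determine how the randomized complexity grows with $d$.
\item In Theorem \ref{thm:fisher}, we prove the same bounds for demand queries in well-conditioned CES Fisher markets with $\rho<0$.
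Thus $(-1,0)$ is exactly the range of complementary CES parameters in which the number of rounds needed to improve every price does not grow with the number of goods.
\end{itemize}
All of our bounds concern the Thompson metric.
They do not exclude dimension-free rates in function value, or linear rates whose prefactor depends on $d$.

\paragraph{Key Ideas.}
\begin{itemize}
\item The hard instance is a chain of about $2T$ alternating layers of goods and buyers, whose sizes decrease by a factor $\theta$.
For small $\theta$, each layer trades mostly with the preceding one, and a pattern of log-prices passes to the next layer of goods with gain about $(1-\alpha)/\alpha$, less a loss of order $\theta$.
For $\alpha<1/2$, a constant $\theta$ preserves the pattern, and $d=e^{O(T)}$ goods suffice.
For $\alpha=1/2$, we need $\theta=O(1/T)$, which leads to $d=T^{O(T)}$.
\item The pattern of each layer is chosen orthogonal to the queries made so far.
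An algorithm therefore learns only one new layer per query, even with exact arithmetic.
\item At $\alpha=1/2$, a damped iteration is nonexpansive in $L^\infty$.
We show that it contracts in $L^s$ by a factor $1-\Omega(\log s/s)$.
The factor $\log s$ accounts for the $\log\log d$ in the upper bound.
\end{itemize}

\section{Related Work}
\subsection{Augustin Mean}
\paragraph{Commuting Case.}
\citet{Tsai2024} proved that the iteration of \citet{Augustin1978} has Lipschitz constant at most $2|1-\alpha|$ in the Hilbert projective metric.
This bound also ceases to give a contraction at $\alpha=1/2$.
In function value, the same iteration converges at the rate $(1-\alpha)^T$ for all $\alpha\in(0,1)$ \citep{Cheung2018,ChuLi2026}.
Converting such a rate to the Thompson metric through strong convexity loses a power of $d$, and hence costs on the order of $\log d$ iterations.
For fixed accuracy and well-conditioned instances, we show that deterministic algorithms must pay this cost when $\alpha<1/2$, and need not when $\alpha=1/2$.

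\paragraph{Quantum Case.}
The closest work is that of \citet{Chu2025}, whose iteration is also the subroutine in the capacity algorithm of \citet{Chu2026}.
Our upper bounds away from $\alpha=1/2$ are direct applications of their result and of the accelerated method of \citet{Nesterov2005}.
Near $\alpha=1/2$, we use an iteration modeled on the symmetric Sinkhorn iteration \citep{Knight2014}.
\citet{Wormell2021} exploited positive semi-definiteness to obtain a fast local rate for an iteration of this type.
To our knowledge, our $L^s$ estimate is new, and no query lower bound for \eqref{eq:mean} has been published.

\subsection{Equilibrium Prices in Fisher Markets}
The value $\rho=-1$ has appeared before as the limit of particular analyses of t\^{a}tonnement \citep{Cheung2012}.
In exchange markets, approximating an equilibrium is PPAD-hard for $\rho<-1$ \citep{Chen2017}.
CES Fisher markets, by contrast, are solved by a convex program on both sides of $-1$.
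The transition we find there is one of information rather than of computation.

\subsection{Oracle Lower Bounds}
Chain constructions and resisting oracles go back to \citet{Nemirovsky1983}.
Lower bounds for general contractions \citep{Park2022,Jang2026} do not apply here, since their hard maps need not arise from \eqref{eq:mean}.
Directed chains give sup-norm lower bounds for value iteration when the iterates obey a span condition \citep{Goyal2023,Lee2023}.
We impose no such condition, and our interactions are symmetric, so the direction of the chain must come from the layer sizes.
Unequal layer sizes play a similar role in the locality lower bounds of \citet{Kuhn2016}.
To find nearly integral vectors in a subspace, we use the extreme-point argument familiar from \citet{Beck1981}.

\section{Preliminaries}
\subsection{Notations}
Throughout, $\alpha\in(0,1)$, $\gamma\coloneqq(1-\alpha)/\alpha$, and $\epsilon\in(0,1/16]$.
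The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.
We set $\xi_\pm\coloneqq\max\{\pm\xi,0\}$, and read a positive number divided by zero as $+\infty$.
Scalar functions and the product $\odot$ act on vectors coordinate-wise.
The operator and Frobenius norms are $\norm{\cdot}_\op$ and $\norm{\cdot}_\Fr$.

A diagonal instance is described by $w$ and the row-stochastic matrix $B\in\mathbb{R}^{n\times d}$ whose $j^{\text{th}}$ row is the diagonal of $B_j$.
Every row-stochastic matrix without a zero column arises in this way.
We call its rows \emph{buyers} and its columns \emph{goods}, and identify diagonal matrices with vectors.
The \emph{total demand} at positive prices $p\in\mathbb{R}^d$ is
\begin{equation}
\label{eq:demand}
x(p)\coloneqq p^{-\alpha}\odot G\left(p^{1-\alpha}\right),\qquad\text{that is,}\quad
x(p)[i]=\frac{1}{p[i]}\sum_{j=1}^nw[j]\frac{B[j,i]\,p[i]^{1-\alpha}}{(Bp^{1-\alpha})[j]}.
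\end{equation}

\subsection{Thompson Metric}
For positive definite $U$ and $V$, the Thompson metric $\dT(U,V)$ is the least $r\geq0$ such that $e^{-r}V\leq U\leq e^rV$.
For positive vectors, it equals $\norm{\log u-\log v}_\infty$.
The map $G$ reverses order and is homogeneous of degree $-1$, so it is nonexpansive in $\dT$.

\begin{lemma}[{\citealp[Proposition 2(b)]{Cheng2019}; \citealp[Lemmas 5.2 and 5.3]{Chu2025}}]
\label{lem:fixed}
The mean $Q_\star$ is the unique positive definite solution of $Q^\alpha=G(Q^{1-\alpha})$.
For $\alpha\in(1/2,1)$, the map $U\mapsto G(U)^\gamma$ is $\gamma$-Lipschitz in $\dT$.
\end{lemma}

In particular, the mean of a diagonal instance is diagonal and is characterized by $x(q_\star)=\mathbf{1}$.
We also need some routine estimates on matrix powers.
Let $\mathrm{D}_SS^r$ denote the Fr\'echet derivative of $S\mapsto S^r$.

\begin{lemma}
\label{lem:power}
Let $r\in[0,3]$, and let $S$ and $S'$ be Hermitian with spectra in $[e^{-3},e^3]$.
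For Hermitian $H$, and in both the operator and the Frobenius norm,
\[
\norm{(\mathrm{D}_SS^r)(H)-H}\lesssim|r-1|\norm{H}.
\]
Moreover, $\norm{S^r-S}_\op\lesssim|r-1|$ and $\dT(S^r,S'^r)\lesssim\norm{S-S'}_\op$.
\end{lemma}
\begin{proof}
Fix a circle in the open right half-plane that encloses $[e^{-3},e^3]$.
On it, $|\xi^r-\xi|\lesssim|r-1|$, and the resolvent $R_\xi=(\xi I_d-S)^{-1}$ satisfies $\norm{R_\xi}_\op\lesssim1$.
The first two claims follow from
\[
(\mathrm{D}_SS^r)(H)-H=\frac{1}{2\pi\mathrm{i}}\oint(\xi^r-\xi)R_\xi HR_\xi\,\mathrm{d}\xi,\qquad
S^r-S=\frac{1}{2\pi\mathrm{i}}\oint(\xi^r-\xi)R_\xi\,\mathrm{d}\xi.
\]
Integrating the first along a segment gives $\norm{S^r-S'^r}_\op\lesssim\norm{S-S'}_\op$.
The last claim follows because $S^r,S'^r\geq e^{-9}I_d$.
\end{proof}

\subsection{Query Model}
\begin{definition}
An algorithm is given $\alpha$, $\epsilon$, $d$, $n$, and $w$.
In each query, it adaptively chooses a Hermitian matrix $U$ and a vector $y\in\mathbb{R}^n$, and receives the exact values of both maps in \eqref{eq:oracle}.
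It then outputs a positive definite matrix $\hat Q$.
We let $N(\alpha,d,\epsilon)$ be the least worst-case number of queries of a deterministic algorithm that ensures $\dT(\hat Q,Q_\star)\leq\epsilon$ for every $n$ and every instance with $\dT(Q_\star,I_d/d)\leq1$.
\end{definition}

Computation between queries is unrestricted.
If a state is required, dividing $\hat Q$ by its trace at most doubles the error.

\section{Query Complexity of the Petz-Augustin Mean}
\label{sec:main}
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,1)$, $\epsilon\in(0,1/16]$, and $d\geq(\alpha\epsilon)^{-32}$.
Set
\[
\lambda\coloneqq\frac{\log(1/\epsilon)}{\log d},\qquad\tau\coloneqq\max\{1-2\alpha,\lambda\}.
\]
Then
\begin{equation}
\label{eq:main}
N(\alpha,d,\epsilon)\asymp1+\min\left\{\frac{\log(1/\epsilon)}{\left(\log\frac{\alpha}{1-\alpha}\right)_+},\ \frac{\log d}{\sqrt\alpha\,\log(2/\tau)}\right\}.
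\end{equation}
The lower bound already holds for diagonal instances.
\end{theorem}

The assumptions imply $\lambda\leq1/32$. We have not tried to optimize the exponent $32$.

\begin{remark}
Our results also hold for the error measure $\dT(\hat Q^{1-\alpha},Q_\star^{1-\alpha})/(1-\alpha)$ of \citet{Chu2025}.
The upper bounds transfer because, by operator monotonicity, this measure is at most $\dT(\hat Q,Q_\star)$.
For the lower bounds, suppose that $Q_\star$ is diagonal and the measure is at most $\epsilon$.
Then the diagonal of $\hat Q^{1-\alpha}$, raised to the power $1/(1-\alpha)$, is within Thompson distance $\epsilon$ of $Q_\star$.
\end{remark}

\paragraph{Roadmap.}
The proof is completed in Section \ref{sec:proof} and has three parts.
\begin{itemize}
\item We construct diagonal instances whose means are known to within $\epsilon$ (Sections \ref{sec:stability} and \ref{sec:construction}).
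\item We show that a short sequence of queries cannot distinguish two of these instances with distant means (Section \ref{sec:resist}).
\item We give three algorithms that together match the lower bound (Section \ref{sec:upper}).
\end{itemize}
Section \ref{sec:random} treats randomized algorithms.

\subsection{Lower Bound}
\subsubsection{From Demands to Prices}
\label{sec:stability}
For $\alpha\leq1/2$, we have no contraction with which to locate the mean. We use concavity instead.

\begin{lemma}
\label{lem:stability}
Consider a diagonal instance and a positive vector $p$ such that
\[
\max_ip[i]\leq2\min_ip[i],\qquad
\zeta\coloneqq\norm{\log x(p)}_\infty\leq\frac{\alpha\epsilon}{5\sqrt d}.
\]
Then $\dT(p,q_\star)<\epsilon$, and the instance is well-conditioned.
\end{lemma}
\begin{proof}
Let $g=\log q_\star-\log p$.
The map $G$ is the gradient of the concave function $u\mapsto\sum_jw[j]\log(Bu)[j]$.
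Hence
\[
0\geq\inner{G(q_\star^{1-\alpha})-G(p^{1-\alpha})}{q_\star^{1-\alpha}-p^{1-\alpha}}=\sum_{i=1}^dp[i]H_i,
\]
where $H_i\coloneqq(e^{\alpha g[i]}-x(p)[i])(e^{(1-\alpha)g[i]}-1)$.
If $H_i<0$, then $\alpha g[i]$ lies between $0$ and $\log x(p)[i]$, so
\[
|H_i|\leq e^\zeta\zeta\cdot e^{\gamma\zeta}\gamma\zeta\leq2\gamma\zeta^2.
\]
If $|g[i]|\geq\epsilon$, then both factors of $H_i$ have the sign of $g[i]$, because $\zeta\leq\alpha\epsilon/2$. In this case,
\[
H_i\geq e^{-\alpha\epsilon}\frac{\alpha\epsilon}{2}\cdot e^{-(1-\alpha)\epsilon}(1-\alpha)\epsilon\geq\frac{\alpha(1-\alpha)\epsilon^2}{6}.
\]
Such an index would force $\alpha(1-\alpha)\epsilon^2/6\leq4d\gamma\zeta^2$, that is, $\zeta\geq\alpha\epsilon/\sqrt{24d}$, contrary to the assumption.
Thus $\dT(p,q_\star)<\epsilon$.
The entries of $q_\star$ therefore differ by a factor of at most $2e^{2\epsilon}<e$.
Since their average is $1/d$, the instance is well-conditioned.
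\end{proof}

\subsubsection{Construction of the Hard Instances}
\label{sec:construction}
Let $\alpha$, $\epsilon$, and $d$ be as in Theorem \ref{thm:main}. Define
\begin{gather}
\chi\coloneqq\min\left\{\frac1\gamma,1-\lambda\right\},\qquad
\omega\coloneqq\gamma\chi\leq1,\qquad
\beta\coloneqq\sqrt{\frac{2\chi}{1+\chi}},\qquad
\theta\coloneqq\frac{1-\beta}{1+\beta},\nonumber\\
T\coloneqq\left\lfloor\min\left\{\frac{\log(1/\epsilon)}{4\log(1/\omega)},\ \frac{\log d}{16\log(1/\theta)}\right\}\right\rfloor,\qquad K\coloneqq2T-1.
\label{eq:T}
\end{gather}
We assume $T\geq1$ until Section \ref{sec:proof}.

\paragraph{Layers.}
The instance has disjoint layers $V_0,\dots,V_K$.
Even layers consist of buyers, and odd layers consist of goods.
Let $\nu_k\coloneqq\theta^k/\sum_{l=1}^K\theta^l$ for $1\leq k\leq K$, let $\nu_0=\nu_{K+1}=0$, and set $\mu_k\coloneqq\nu_k+\nu_{k+1}$.
The $\mu_k$ with odd $k$ sum to $1$.
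We can therefore choose sizes $m_k=|V_k|$ such that $m_0=2$, $|m_k-d\mu_k|\leq1$ for $k\geq1$, and there are exactly $d$ goods.

Since $\chi\geq\alpha/2$, we have $\log(1/\theta)\geq2\beta\geq\sqrt{2\alpha}$.
Together with $\alpha^{-1/2}\leq d^{1/64}$ and $\log d\leq8d^{3/64}$, this gives $K\leq d^{1/16}$.
Also, $\theta^K\geq d^{-1/8}$ by \eqref{eq:T}, so $\mu_k\geq\theta^K/K\geq d^{-3/16}$.
Hence
\begin{equation}
\label{eq:eta}
K/m_k\leq\eta\coloneqq2d^{-3/4},\qquad1\leq k\leq K.
\end{equation}

\paragraph{Coefficients.}
Let $r_\ell\coloneqq\omega^\ell/4$.
By \eqref{eq:T}, we have $r_T\geq\epsilon^{1/4}/4\geq2\epsilon$.
For $0\leq k\leq K$, set
\begin{align*}
a_k&\coloneqq\tanh((1-\alpha)r_\ell),&b_k&\coloneqq\tanh(\alpha r_\ell),&&\text{if }k=2\ell-1,\\
a_k&\coloneqq\beta\tanh((1-\alpha)r_\ell),&b_k&\coloneqq-a_k\ \ (k\neq0),&&\text{if }k=2\ell.
\end{align*}
Define $c_K,c_{K-1},\dots,c_1$, and finally $b_0$, by the equations
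\begin{equation}
\label{eq:balance}
\nu_kc_ka_{k-1}+\nu_{k+1}c_{k+1}a_{k+1}=\mu_kb_k,\qquad k=K,K-1,\dots,0,
\end{equation}
in which the terms containing $\nu_0$ or $\nu_{K+1}$ are omitted.

\begin{lemma}
\label{lem:coeff}
We have $|c_k|<1$ for $1\leq k\leq K$, and $a_k,|b_k|\leq1/4$ for $0\leq k\leq K$.
\end{lemma}
\begin{proof}
For $\xi\in(0,1/4]$, the bound $\tanh'\geq1/2$ on $[0,1/4]$ gives
\[
\tanh\xi-\tanh(\chi\xi)\geq\frac{(1-\chi)\xi}{2}\geq\frac{1-\chi}{2\chi}\tanh(\chi\xi).
\]
Equivalently, $\tanh(\chi\xi)\leq\beta^2\tanh\xi$.
Since $\alpha r_\ell=\chi(1-\alpha)r_{\ell-1}$, we obtain $|b_k|\leq\beta a_{k-1}$ for odd $k$.
For even $k\geq2$, this holds with equality.
In addition, $a_{k+1}\leq a_{k-1}$.
Thus \eqref{eq:balance} gives $|c_K|\leq\beta<1$ and, by backward induction,
\[
|c_k|\leq(1+\theta)\beta+\theta|c_{k+1}|=1-\theta+\theta|c_{k+1}|<1.
\]
The remaining bounds follow from $r_\ell\leq1/4$ and $b_0=c_1a_1$.
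\end{proof}

\paragraph{Instances.}
Let $V=\bigcup_kV_k$.
Call $z\in[-1,1]^V$ a \emph{pattern} if its restrictions $z_k$ to the layers satisfy three conditions: $z_0=(1,-1)$, each $z_k$ sums to zero, and each $z_k$ has at most $K$ entries in $(-1,1)$.
Given a pattern, define a symmetric matrix $M_z\in\mathbb{R}^{V\times V}$ by
\begin{equation}
\label{eq:M}
M_z[i,j]\coloneqq\frac{\nu_k}{m_{k-1}m_k}\left(1+c_kz[i]z[j]\right)>0,\qquad i\in V_{k-1},\ j\in V_k,
\end{equation}
with zero entries outside the blocks that join consecutive layers.
For $i\in V_k$, set
\[
f[i]\coloneqq\frac{\mu_k}{m_k}\left(1+b_kz[i]\right),\qquad
u[i]\coloneqq
\begin{cases}
1+a_0z[i],&k=0,\\[2pt]
\dfrac{1-a_k^2}{1+b_kz[i]},&k\geq2\text{ even},\\[10pt]
(1+a_k)\left(\dfrac{1+b_kz[i]}{1+b_k}\right)^\gamma,&k\text{ odd}.
\end{cases}
\]
In every case, $u[i]$ is increasing in $z[i]$, and
\begin{equation}
\label{eq:ends}
u[i]=1\pm a_k\quad\text{when }z[i]=\pm1.
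\end{equation}
For odd $k$, this follows from $(1+\tanh\xi)/(1-\tanh\xi)=e^{2\xi}$.

Let $W$ be the sum of $u[j]f[j]$ over all buyers.
Define the weight of buyer $j$ and the reference price of good $i$ by
\[
w[j]\coloneqq u[j]f[j]/W,\qquad p_z[i]\coloneqq u[i]f[i]/W.
\]
Neither $W$ nor $w$ depends on the pattern.
Since $(1+\gamma)(1-\alpha)=\gamma$, the number $\kappa[i]\coloneqq u[i]/p_z[i]^{1-\alpha}$ depends only on the layer of the good $i$.
For a buyer $j$, let $\kappa[j]\coloneqq1/\sum_iM_z[j,i]\kappa[i]$.
This does not depend on the pattern either, because each $z_k$ sums to zero.
The hard instance is the row-stochastic matrix
\[
B_z[j,i]\coloneqq\kappa[j]\,M_z[j,i]\,\kappa[i],
\]
where $j$ ranges over buyers and $i$ over goods.

\begin{lemma}
\label{lem:planted}
For every pattern $z$, the instance $(w,B_z)$ satisfies
\[
\max_ip_z[i]\leq2\min_ip_z[i],\qquad\norm{\log x(p_z)}_\infty\leq\frac{\alpha\epsilon}{10\sqrt d}.
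\]
If $z'$ is obtained from $z$ by negating $z_K$, then $\dT(p_z,p_{z'})\geq4\epsilon$.
\end{lemma}
\begin{proof}
For a good $i\in V_k$, we have $a_k+b_k\leq1/4$, so $u[i](1+b_kz[i])\in[3/4,e^{1/4}]$.
Also, $|d\mu_k/m_k-1|\leq\eta$.
These two facts give the first claim.

By \eqref{eq:ends}, both $u[i]-(1+a_kz[i])$ and $z[i]u[i]-(z[i]+a_k)$ vanish when $z[i]=\pm1$.
Otherwise they have absolute value at most $2a_k\leq1/2$.
By \eqref{eq:eta}, the averages of $u$ and $z\odot u$ over $V_k$ are therefore within $\eta/2$ of $1$ and $a_k$, respectively.
If these averages were exact, \eqref{eq:M} and \eqref{eq:balance} would give $M_zu=f$.
Accounting for the errors, we obtain
\[
\left|(M_zu)[i]-f[i]\right|\leq\frac{\mu_k}{m_k}\eta\leq\frac{4\eta}{3}f[i],\qquad i\in V_k.
\]
Since $B_z[j,i]p_z[i]^{1-\alpha}=\kappa[j]M_z[j,i]u[i]$, formula \eqref{eq:demand} becomes
\[
x(p_z)[i]=\frac{1}{f[i]}\sum_jM_z[i,j]\,u[j]\,\frac{f[j]}{(M_zu)[j]}.
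\]
Hence
\[
\norm{\log x(p_z)}_\infty\leq\log\frac{1+4\eta/3}{1-4\eta/3}\leq3\eta=6d^{-3/4}.
\]
The second claim follows from $60d^{-1/4}\leq60(\alpha\epsilon)^8\leq\alpha\epsilon$.

Finally, by \eqref{eq:eta}, some $i\in V_K$ has $z[i]=\pm1$. For this good,
\[
\left|\log\frac{p_z[i]}{p_{z'}[i]}\right|=\frac1\alpha\log\frac{1+b_K}{1-b_K}=2r_T\geq4\epsilon.\qedhere
\]
\end{proof}

\subsubsection{The Resisting Oracle}
\label{sec:resist}
\begin{lemma}
\label{lem:resist}
No deterministic algorithm with at most $K-1$ queries achieves error $\epsilon$ on all well-conditioned diagonal instances.
\end{lemma}
\begin{proof}
We may assume that exactly $K-1$ queries are made.
Given a query $(U,y)$, define $v\in\mathbb{R}^V$ by $v[i]=\kappa[i]U[i,i]$ for goods and $v[j]=\kappa[j]y[j]$ for buyers.
The answer on the instance $B_z$ is then $\kappa\odot M_zv$.
Let $v_t$ correspond to the $t^{\text{th}}$ query.

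On receiving $v_t$, choose $z_t$ to be the lexicographically largest point of the polytope
\[
\left\{\xi\in[-1,1]^{V_t}\ \middle|\ \xi\text{ is orthogonal to }\mathbf{1}\text{ and to the restrictions of }v_1,\dots,v_t\text{ to }V_t\right\}.
\]
After the last query, choose $z_K$ in the same way, orthogonal to $\mathbf{1}$ and to all $K-1$ queries.
Each polytope contains $0$ and is cut out of a cube by at most $K$ equations.
Its extreme points thus have at most $K$ entries in $(-1,1)$, so $z$ is a pattern.

The vector $M_zv_t$ depends on $z$ only through the terms $z_k\inner{z_{k-1}}{v_t}$ and $z_{k-1}\inner{z_k}{v_t}$ for $1\leq k\leq K$, where each inner product is taken on the relevant layer.
Both terms vanish when $k>t$.
The $t^{\text{th}}$ answer is therefore determined by $z_0,\dots,z_t$, and can be given before the later layers are chosen.

For the same reason, negating $z_K$ changes no answer.
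By Lemmas \ref{lem:stability} and \ref{lem:planted}, the two resulting instances are well-conditioned, and their means are more than $2\epsilon$ apart.
The algorithm returns the same output on both, so it fails on one.
\end{proof}

\subsection{Upper Bounds}
\label{sec:upper}
In this section, the instance is well-conditioned, and the states need not commute. Set
\[
X_\star\coloneqq(dQ_\star)^{1-\alpha},\qquad
S_\star\coloneqq(dQ_\star)^\alpha,\qquad
y_\star[j]\coloneqq\frac{d\,w[j]}{\Tr[B_jX_\star]}.
\]
The spectra of $X_\star$ and $S_\star$ lie in $[1/e,e]$, and $X_\star=S_\star^\gamma$.
Lemma \ref{lem:fixed} gives $S(y_\star)=d\,G(X_\star)=S_\star$.

\subsubsection{Orders Away from $1/2$}
\begin{lemma}
\label{lem:away}
\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha>1/2$, then $N(\alpha,d,\epsilon)\lesssim1+\log(1/\epsilon)/\log(1/\gamma)$.
\item[(b)] If $\alpha\leq2/3$, then $N(\alpha,d,\epsilon)\lesssim\alpha^{-1/2}\log(d/\epsilon)$.
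\end{enumerate}
Both bounds are attained by algorithms that only evaluate $G$.
\end{lemma}
\begin{proof}
(a) Run \eqref{eq:CTL} from $Q_1=I_d/d$.
By Lemma \ref{lem:fixed}, $\dT(Q_t^{1-\alpha},Q_\star^{1-\alpha})\leq\gamma^{t-1}$.
As $G$ is nonexpansive, $\dT((dQ_{t+1})^\alpha,S_\star)\leq\gamma^{t-1}$.
Lemma \ref{lem:power} with $r=1/\alpha$ now gives $\dT(Q_{t+1},Q_\star)\lesssim\gamma^{t-1}$.

(b) On $\mathcal{X}\coloneqq\{X\mid I_d/e\leq X\leq eI_d\}$, consider
\[
\Psi(X)\coloneqq(1-\alpha)\Tr\left[X^{1/(1-\alpha)}\right]-d\sum_{j=1}^nw[j]\log\Tr[B_jX].
\]
Its gradient $X^{1/\gamma}-d\,G(X)$ vanishes at $X_\star\in\mathcal{X}$.
The eigenvalues of the Hessian of the first term are divided differences of $\xi\mapsto\xi^{1/\gamma}$ on $[1/e,e]$ \citep[Theorem V.3.3]{Bhatia1997}, so they lie in $[\alpha/e,2e]$.
For the second term, the inequality $\Tr[B_jH]^2\leq\Tr[B_jH^2]$ gives
\[
0\leq d\sum_{j=1}^nw[j]\frac{\Tr[B_jH]^2}{\Tr[B_jX]^2}
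\leq e^3\sum_{j=1}^ny_\star[j]\Tr[B_jH^2]
=e^3\Tr[S_\star H^2]\leq e^4\norm{H}_\Fr^2.
\]
Thus $\Psi$ is $(\alpha/e)$-strongly convex and $\Lambda$-smooth on $\mathcal{X}$, with $\Lambda=2e+e^4$.

For a convex $\Lambda$-smooth function on a closed convex set, the method of \citet[Theorem 2]{Nesterov2005}, started at $X_0$, uses $t$ gradients at feasible points to return a feasible point with optimization error at most $2\Lambda\norm{X_0-X_\star}_\Fr^2/t^2$.
Restarting it every $O(\alpha^{-1/2})$ steps halves the distance to $X_\star$.
Since $\norm{I_d-X_\star}_\Fr\lesssim\sqrt d$, it takes $O(\log(d/\epsilon))$ restarts to bring this distance below any fixed multiple of $\epsilon$.
We output $X^{1/(1-\alpha)}/d$ and apply Lemma \ref{lem:power}.
\end{proof}

\subsubsection{A Contraction in $L^s$}
Given positive weights $\pi$ on a finite set, write $\norm{g}_s^s=\sum_j\pi[j]|g[j]|^s$, and let $\inner{\cdot}{\cdot}_\pi$ be the associated inner product.

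\begin{lemma}
\label{lem:Ls}
Let $P$ be a row-stochastic matrix that is self-adjoint and positive semi-definite with respect to $\inner{\cdot}{\cdot}_\pi$.
Suppose that $\norm{g}_\infty\leq2$ and that, coordinate-wise,
\[
e^h\leq Pe^g,\qquad e^{-h}\leq Pe^{-g}.
\]
Then, for all $s$ larger than a universal constant,
\[
\norm{\frac{g-h}{2}}_s\leq s^{-1/(5s)}\norm{g}_s.
\]
\end{lemma}
\begin{proof}
Let $s\geq12$. The assumptions imply $\norm{h}_\infty\leq2$.
For $r\geq3$, the function $\phi_r(\xi)=(\log\xi)_+^r$ is nondecreasing and convex on $(0,e^2]$.
Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
h_+^r\leq P(g_+^r),\qquad h_-^r\leq P(g_-^r).
\end{equation}
As $\pi$ is stationary for $P$, it follows that $\norm{h}_s\leq\norm{g}_s$.

We next show that $h$ has little mass where its sign is opposite to that of $g$.
Let $E_+=\{j\mid h[j]>0>g[j]\}$.
Fix $j\in E_+$, put $a=h[j]$, and let
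\[
\ell(\xi)=a^s+sa^{s-1}\left(\xi e^{-a}-1\right)
\]
be the tangent to $\phi_s$ at $e^a$.
Then $\phi_s\geq\ell$ on $(0,e^2]$.
For $\xi\leq1$, the bound $1-e^{-a}\geq a/3$ gives the stronger estimate
\[
\phi_s(\xi)-\ell(\xi)\geq sa^{s-1}(1-e^{-a})-a^s\geq\frac s4a^s.
\]
Take $\xi=e^{g[k]}$ and average over $k$ with weights $P[j,k]$.
The average of $\ell$ is $\ell((Pe^g)[j])\geq\ell(e^a)\geq0$, so
\begin{equation}
\label{eq:gap}
P(g_+^s)[j]\geq\frac s4\,h[j]^s\sum_{k\in E_+}P[j,k].
\end{equation}

Let $\varphi=h_+^{s/2}\odot\mathbf{1}_{E_+}$ and $\psi=g_+^{s/2}$.
The symmetry of $\pi[j]P[j,k]$, the inequality $2\varphi[j]\varphi[k]\leq\varphi[j]^2+\varphi[k]^2$, and \eqref{eq:gap} yield
\[
\inner{\varphi}{P\varphi}_\pi\leq\sum_{j,k\in E_+}\pi[j]P[j,k]\varphi[j]^2\leq\frac4s\norm{\psi}_2^2.
\]
On the other hand, $\varphi\leq P\psi$ by \eqref{eq:jensen}.
Since $P$ is positive semi-definite with norm $1$, the Cauchy-Schwarz inequality gives
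\[
\norm{\varphi}_2^2\leq\inner{\varphi}{P\psi}_\pi
\leq\inner{\varphi}{P\varphi}_\pi^{1/2}\inner{\psi}{P\psi}_\pi^{1/2}
\leq\frac{2}{\sqrt s}\norm{\psi}_2^2.
\]
Adding the same bound for the pair $(-g,-h)$, we obtain
\[
\norm{h\odot\mathbf{1}_E}_s^s\leq\frac{2}{\sqrt s}\norm{g}_s^s,\qquad E\coloneqq\{j\mid g[j]h[j]<0\}.
\]

On $E$, we apply Minkowski's inequality.
Outside $E$, we have $|g-h|^s\leq|g|^s+|h|^s$.
Therefore,
\[
\norm{\frac{g-h}{2}}_s^s\leq\left[\left(\frac{1+(2/\sqrt s)^{1/s}}{2}\right)^s+2^{1-s}\right]\norm{g}_s^s.
\]
As $s\to\infty$, the bracket is $(\sqrt2+o(1))s^{-1/4}$, which is eventually at most $s^{-1/5}$.
\end{proof}

\subsubsection{Orders Near $1/2$}
To apply Lemma \ref{lem:Ls} to states that do not commute, we iterate on the $n$ scalars $y[j]$.
\begin{itemize}
\item Start from $y_1=d\,w$.
\item At step $t$, use two queries to compute
\begin{equation}
\label{eq:dual}
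y_{t+1}[j]=\clip\left(\sqrt{\frac{y_t[j]\,d\,w[j]}{\Tr[B_jS(y_t)^\gamma]}}\right),
\end{equation}
where $\clip$ is the projection onto the interval $[d\,w[j]/e,\ e\,d\,w[j]]$.
\item After the last step, output $S(y_{t+1})^{1/\alpha}/d$.
\end{itemize}

\begin{lemma}
\label{lem:near}
There is a universal constant $s_0\geq12$ with the following property.
If $s\geq s_0$ and $|1-2\alpha|\leq1/s$, then
\[
N(\alpha,d,\epsilon)\lesssim\frac{\log d+s\log(1/\epsilon)}{\log s}.
\]
\end{lemma}
\begin{proof}
The assumption gives $\alpha\geq1/3$ and $|\gamma-1|\leq3/s$.
We use the weights $\pi[j]\coloneqq y_\star[j]\Tr[B_jS_\star]\asymp y_\star[j]$, whose sum is $\Tr[S_\star^2]\leq e^2d$.
Let $g_t=\log y_t-\log y_\star$.
Each clipping interval contains $y_\star[j]$.
Hence $\norm{g_t}_\infty\leq2$, and clipping does not increase the error in any coordinate.
Define
\[
\Phi_r(g)[j]\coloneqq\log\Tr\left[B_jS(y_\star\odot e^g)^r\right]-\log\Tr\left[B_jS_\star^r\right].
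\]
Since $d\,w[j]=y_\star[j]\Tr[B_jS_\star^\gamma]$, the update \eqref{eq:dual} gives
\begin{equation}
\label{eq:step}
|g_{t+1}|\leq\tfrac12\left|g_t-\Phi_\gamma(g_t)\right|.
\end{equation}

\emph{The map $\Phi_1$.}
We have $\Phi_1(g)=\log(Pe^g)$, where $P[j,k]\coloneqq y_\star[k]\Tr[B_jB_k]/\Tr[B_jS_\star]$.
This matrix is row-stochastic.
It is self-adjoint and positive semi-definite because
\[
\inner{v}{Pv'}_\pi=\Tr\left[S(y_\star\odot v)\,S(y_\star\odot v')\right].
\]
By Jensen's inequality, $1/Pe^g\leq Pe^{-g}$. So Lemma \ref{lem:Ls} applies with $h=\Phi_1(g)$.

\emph{Comparison of $\Phi_\gamma$ with $\Phi_1$.}
Fix $g$ with $\norm{g}_\infty\leq2$, and let $y=y_\star\odot e^g$.
The spectrum of $S=S(y)$ lies in $[e^{-3},e^3]$.
Let $J$ be the Jacobian of $\Phi_\gamma-\Phi_1$ at $g$.
For $v\in\mathbb{R}^n$ and $H=S(y\odot v)$,
\begin{equation}
\label{eq:jac}
(Jv)[j]=\frac{\Tr\left[B_j\left((\mathrm{D}_SS^\gamma)(H)-H\right)\right]}{\Tr[B_jS^\gamma]}
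+\Tr[B_jH]\left(\frac{1}{\Tr[B_jS^\gamma]}-\frac{1}{\Tr[B_jS]}\right).
\end{equation}
For Hermitian $Z$, write $\mathcal{T}Z=(\Tr[B_jZ])_j$. Then
\[
\norm{\mathcal{T}Z}_\infty\leq\norm{Z}_\op,\qquad
\norm{\mathcal{T}Z}_2^2\lesssim\sum_jy_\star[j]\Tr[B_jZ^2]\lesssim\norm{Z}_\Fr^2.
\]
Since $\pm H\leq\norm{v}_\infty S$, we have $\norm{H}_\op\lesssim\norm{v}_\infty$.
We also have $\norm{H}_\Fr\lesssim\norm{v}_2$, because
\[
\norm{H}_\Fr^2=\sum_jy[j]v[j]\Tr[B_jH]\lesssim\norm{v}_2\norm{\mathcal{T}H}_2\lesssim\norm{v}_2\norm{H}_\Fr.
\]
Inserting these bounds and Lemma \ref{lem:power} into \eqref{eq:jac} shows that $J$ has norm $O(|\gamma-1|)$ on both $L^\infty$ and $L^2(\pi)$.
By the Riesz-Thorin theorem, the same bound holds on $L^s(\pi)$.
Integrating along the segment from $0$ to $g$ gives
\[
\norm{\Phi_\gamma(g)-\Phi_1(g)}_s\lesssim\norm{g}_s/s.
\]

\emph{Convergence.}
Combining the two preceding steps with \eqref{eq:step}, we obtain, for $s_0$ large enough,
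\begin{equation}
\label{eq:rate}
\norm{g_{t+1}}_s\leq\left(s^{-1/(5s)}+O(1/s)\right)\norm{g_t}_s\leq s^{-1/(6s)}\norm{g_t}_s.
\end{equation}
Initially, $\norm{g_1}_s\lesssim d^{1/s}$.
For a unit vector $\xi\in\mathbb{C}^d$, the numbers $\sigma_j=y_\star[j]\,\xi^*B_j\xi$ satisfy $0\leq\sigma_j\lesssim\pi[j]$ and $\sum_j\sigma_j\leq e$.
By H\"older's inequality,
\[
\left|\xi^*\left(S(y_{t+1})-S_\star\right)\xi\right|\lesssim\sum_j\sigma_j|g_{t+1}[j]|\lesssim\norm{g_{t+1}}_s.
\]
By Lemma \ref{lem:power} with $r=1/\alpha$, the output after $t$ steps therefore has Thompson error $O(d^{1/s}s^{-t/(6s)})$.
Solving for $t$ gives the claim.
\end{proof}

\subsection{Proof of the Main Theorem}
\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N_1$ and $N_2$ be the first and second terms in the minimum in \eqref{eq:main}.

\emph{Lower bound.}
At least one query is needed, since $Q_\star=A_1$ when $n=1$.
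Together with Lemma \ref{lem:resist}, this gives $N(\alpha,d,\epsilon)\geq\max\{1,T\}$.
It suffices to show that both terms in the minimum in \eqref{eq:T} are $\gtrsim\min\{N_1,N_2\}$.

We have $\chi\leq2\alpha$ and $1-\chi\geq\tau$. Hence
\[
\log\frac1\theta=2\log(1+\beta)+\log\frac{1+\chi}{1-\chi}
\lesssim\sqrt\chi\,\log\frac{2}{1-\chi}
\lesssim\sqrt\alpha\,\log\frac2\tau,
\]
so the second term in \eqref{eq:T} is $\gtrsim N_2$.
If $\chi=1/\gamma$, then $\omega=1$ and the first term is infinite.
Otherwise, $1/\gamma>\chi=1-\lambda\geq31/32$.
Then $\alpha>1/3$, so $N_2\lesssim\log d$, and
\[
\log(1/\omega)\leq(\log(1/\gamma))_++2\lambda.
\]
The first term is thus $\gtrsim\min\{N_1,\log d\}\gtrsim\min\{N_1,N_2\}$.

\emph{Upper bound.}
Lemma \ref{lem:away}(a) gives $N(\alpha,d,\epsilon)\lesssim1+N_1$.
It remains to prove the bound $1+N_2$.
If $2\alpha-1\geq\sqrt\lambda$, then $\tau=\lambda$ and $\log(1/\gamma)\geq\sqrt\lambda$.
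In that case, $N_1\leq\sqrt\lambda\log d\lesssim N_2$.

Otherwise, $\alpha\leq2/3$ and $|1-2\alpha|\leq\sqrt\tau$.
Put $s=\tau^{-1/2}$, so that $s\log(1/\epsilon)\leq\log d$.
If $s\geq s_0$, Lemma \ref{lem:near} gives the bound $O(\log d/\log s)=O(N_2)$.
If $s<s_0$, then $\log(2/\tau)\lesssim1$, and Lemma \ref{lem:away}(b) gives $O(\alpha^{-1/2}\log d)=O(N_2)$.
\end{proof}

\subsection{Failure of Randomization for $\alpha\in(0,1/2]$}
\label{sec:random}
An algorithm with small Thompson error must be accurate on every block of a block-diagonal instance.
With enough independent random blocks, some block is likely to behave like the resisting oracle.
As usual, we assume that algorithms are measurable.

\begin{theorem}
\label{thm:random}
For any $\alpha\in(0,1/2]$, $N\in\mathbb{N}$, and $\delta>0$, there is a dimension in which the following holds.
For every randomized algorithm making at most $N$ queries, some well-conditioned diagonal instance satisfies
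\[
\Pr\left[\dT(\hat Q,Q_\star)\leq1/16\right]\leq\delta.
\]
\end{theorem}
\begin{proof}
Let $\epsilon=1/16$.
The proof of Theorem \ref{thm:main} shows that $T\to\infty$ as $d\to\infty$.
Fix $d$ such that $K>N$, and assume that exactly $K-1$ queries are made.

Let $\mathcal{A}$ be the affine space of $n$-by-$d$ matrices that have unit row sums and vanish outside the blocks joining consecutive layers, with the Frobenius distance.
The set of patterns is compact, and Lemma \ref{lem:planted} leaves a factor of $2$ to spare in the bound on demands.
So there is $\varrho>0$ such that, for every pattern $z$, each $B\in\mathcal{A}$ with $\norm{B-B_z}_\Fr<K\varrho$ is positive on those blocks and satisfies the hypothesis of Lemma \ref{lem:stability} at $p_z$.
Let $\mathcal{U}$ be the union of these balls. It is a bounded open subset of $\mathcal{A}$.

Draw $R$ independent matrices uniformly from $\mathcal{U}$, and form the block-diagonal instance with weights $w/R$ in each block.
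By \eqref{eq:demand}, its mean is the concatenation of the $R$ means divided by $R$.
It is therefore well-conditioned.

Fix the random bits of the algorithm.
For each block, generate $z_1,z_2,\dots$ from the queries it receives, by the rule in the proof of Lemma \ref{lem:resist}.
A \emph{$t$-continuation} is a pattern that extends $z_0,\dots,z_t$ and whose later layers are orthogonal to $v_1,\dots,v_t$.
That proof shows that $t$-continuations exist and that they all give the same first $t$ answers.
Call a block \emph{alive at time $t$} if there is a matrix $E$ with $\norm{E}_\Fr\leq t\varrho$ such that, for one and hence every $t$-continuation $z$, the matrix $B_z+E$ lies in $\mathcal{A}$ and reproduces the first $t$ answers observed on that block.
All blocks are alive at time $0$.

Let $1\leq t\leq K-1$, and condition on the first $t-1$ answers.
Each query is determined by the earlier answers and is linear on each block separately.
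By induction, the blocks are thus conditionally independent, and each is uniform on $\mathcal{U}\cap\mathcal{L}$, where $\mathcal{L}\subseteq\mathcal{A}$ is the affine subspace consistent with its answers.
The $t^{\text{th}}$ query, and hence $z_t$, is now fixed.
For a block alive at time $t-1$, choose a $t$-continuation $z$.
Then $\mathcal{U}\cap\mathcal{L}$ contains the open ball of $\mathcal{L}$ with center $B_z+E$ and radius $\varrho$.
The block lies in this ball with conditional probability at least
\[
\delta_0\coloneqq\left(\varrho/\operatorname{diam}\mathcal{U}\right)^{nd},
\]
and in that case it is alive at time $t$.

After the last answer, $\hat Q$ is fixed.
For each block still alive, let $\hat q$ be $R$ times the corresponding part of the diagonal of $\hat Q$.
By Lemma \ref{lem:planted}, we can choose the sign of $z_K$ so that $\dT(\hat q,p_z)\geq2\epsilon$.
With conditional probability at least $\delta_0$, the block is at distance less than $\varrho$ from $B_z+E$.
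In that case, Lemma \ref{lem:stability} puts its mean at distance more than $\epsilon$ from $\hat q$.
The algorithm then fails, because taking diagonals does not increase $\dT$.

By conditional independence, the number of blocks that pass all $K$ stages stochastically dominates a binomial variable with parameters $R$ and $\delta_0^K$.
The success probability is therefore at most $(1-\delta_0^K)^R$, which is at most $\delta$ for large $R$.
Averaging over the random bits and then fixing an instance proves the theorem in dimension $Rd$.
\end{proof}

\section{Application to Fisher Market Equilibrium}
\label{sec:fisher}
\subsection{Introduction}
Consider a market with one unit of each of $d$ goods.
Buyer $j$ has budget $w[j]$ and values a bundle $\xi$ at $(\sum_iA_j[i,i]\,\xi[i]^\rho)^{1/\rho}$, where $\rho<0$.
With $\alpha=1/(1-\rho)$, the total demand is \eqref{eq:demand}, and the equilibrium price vector is $q_\star$ \citep[Section 7.1]{Chu2025}.
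The market is well-conditioned when every equilibrium price is within a factor $e$ of $1/d$.

A \emph{demand query} posts positive prices $p$ and observes $x(p)$.
A t\^{a}tonnement process makes one such query per round.
Let $N_{\mathrm{dem}}(\alpha,d,\epsilon)$ be the number of demand queries that a deterministic algorithm needs to find every equilibrium price of a well-conditioned market to within a factor $e^\epsilon$.

\subsection{Iteration Rule}
The iteration \eqref{eq:dual} uses information about individual buyers, which a demand query does not provide.
Near $\rho=-1$, we replace it by the iteration of \citet{Augustin1978} with a price floor and a price ceiling.
\begin{itemize}
\item Every good starts at the price $p_1[i]=1/d$.
\item In round $t$, the seller of good $i$ sets
\begin{equation}
\label{eq:tat}
p_{t+1}[i]=\clip\left(p_t[i]\,x(p_t)[i]\right),
\end{equation}
where $\clip$ is the projection onto $[1/(ed),\ e/d]$.
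\end{itemize}

\subsection{Complexity Analysis}
\begin{theorem}
\label{thm:fisher}
Let $\rho<0$, $\alpha=1/(1-\rho)$, $\epsilon\in(0,1/16]$, and $d\geq(\alpha\epsilon)^{-32}$.
Then \eqref{eq:main} holds with $N_{\mathrm{dem}}$ in place of $N$.
At $\rho=-1$, the process \eqref{eq:tat} attains this bound.
For $\rho\leq-1$, Theorem \ref{thm:random} also holds for demand queries.
\end{theorem}
\begin{proof}
Two queries of the form \eqref{eq:oracle} simulate a demand query, and our hard instances are diagonal.
Both lower bounds therefore carry over.
By \eqref{eq:demand}, one demand query evaluates $G$ at a positive vector.
So Lemma \ref{lem:away} carries over as well, with $\mathcal{X}$ restricted to diagonal matrices.
It remains to show that \eqref{eq:tat} achieves the bound of Lemma \ref{lem:near}.

Let $(\mathsf{j},\mathsf{i})$ be a random buyer and a random good, distributed according to the spending at equilibrium:
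\[
\Pr[\mathsf{j}=j,\ \mathsf{i}=i]=w[j]\frac{B[j,i]\,q_\star[i]^{1-\alpha}}{(Bq_\star^{1-\alpha})[j]}.
\]
The law of $\mathsf{i}$ is $\pi\coloneqq q_\star$.
Define $(Pv)[i]\coloneqq\mathbb{E}\big[\mathbb{E}[v[\mathsf{i}]\mid\mathsf{j}]\bigm|\mathsf{i}=i\big]$.
This row-stochastic matrix is a conditional expectation followed by its adjoint, so it is self-adjoint and positive semi-definite.

Let $g_t=(1-\alpha)(\log p_t-\log q_\star)$. Clipping ensures that $\norm{g_t}_\infty\leq2$.
By \eqref{eq:demand},
\[
\frac{p_t[i]\,x(p_t)[i]}{q_\star[i]}=e^{g_t[i]-h_t[i]},\qquad
e^{-h_t[i]}\coloneqq\mathbb{E}\left[\frac{1}{\mathbb{E}\left[e^{g_t[\mathsf{i}]}\mid\mathsf{j}\right]}\ \middle|\ \mathsf{i}=i\right].
\]
Jensen's inequality, applied to the outer and to the inner expectation, gives $e^{h_t}\leq Pe^{g_t}$ and $e^{-h_t}\leq Pe^{-g_t}$, respectively.
The clipping interval contains every $q_\star[i]$, so $|g_{t+1}|\leq(1-\alpha)|g_t-h_t|$.
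If $|1-2\alpha|\leq1/s$, Lemma \ref{lem:Ls} yields
\[
\norm{g_{t+1}}_s\leq(1+1/s)\,s^{-1/(5s)}\norm{g_t}_s,
\]
and \eqref{eq:rate} holds again.
Since $\norm{g_1}_s\leq1$ and $\pi[i]\geq1/(ed)$, we conclude that
\[
\dT(p_{t+1},q_\star)\lesssim d^{1/s}s^{-t/(6s)}.
\]
The case analysis of Section \ref{sec:proof} now gives the upper bound.
At $\rho=-1$, every $s\geq s_0$ is allowed, and the choice $s=\max\{s_0,\lambda^{-1/2}\}$ shows that \eqref{eq:tat} alone attains it.
\end{proof}

\subsection{Comparison with Existing Work}
For $\rho\in(0,1)$, \citet[Theorem 7.1]{Chu2025} contract the Thompson distance to the equilibrium by a factor that does not depend on the number of goods.
Their Remark 7.1 notes that the argument extends to $\rho\in(-1,0)$.
Theorem \ref{thm:fisher} shows that a guarantee of this form cannot be extended to any $\rho\leq-1$.
This remains so when the buyers share a known parameter, the updates are synchronous, and the sellers may coordinate, randomize, and remember all past demands.

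The linear rates of \citet{Cheung2018} and \citet{ChuLi2026} hold for all $\rho<0$ and show no transition at $-1$.
There is no conflict, because their potential functions weight each good by its share of the total spending.
In our hard markets, the goods in the last layer carry a vanishing share, so their prices can be off by a constant factor while the potential is nearly optimal.

\end{document}
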